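# Learning Linearized Models of Networked Nonlinear Systems from Feasible Regions that Exclude the Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many control designs start from the linearization of a system at an equilibrium. Existing finite sample guarantees for learning it from one-step experiments leave a nonvanishing error when the experiments must start in a convex region that excludes the equilibrium. We ask whether this error is unavoidable when the dynamics is a sum of unknown terms, each involving a known group of variables. We show that it can be removed exactly when the projection of the region onto every group contains the equilibrium. With $N$ experiments the error is then $\mathcal O(N^{-1/(4+2L)})$, where $L$ is a homological invariant of the interaction pattern. This exponent is optimal in the worst case over regions for several large classes of patterns, including all those with at most four variables per group. For pairwise interactions we determine the minimax rate of every polytope on which learning is possible: it is $N^{-1/4}$, $N^{-1/4}\sqrt{\log N}$ or $N^{-1/6}$.

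## 1 Introduction

System identification supplies the models used in model-based control. Finite sample guarantees are available for linear systems [3] and for nonlinear systems with known features [4]. When the form of the nonlinearity is unknown, a natural target is the linearization at an equilibrium, which we place at the origin.

Xin, Chiu and Sundaram [2] learn this linearization from one-step experiments started near the origin. Xin, She, Dou, Chiu and Sundaram [1] require the experiments to start in a feasible region $S$. They obtain the rate $N^{-1/4}$ when $S$ is a neighborhood of the origin. When $S$ is convex and excludes the origin, their bound for least squares retains a term at least proportional to the distance from $S$ to the origin.

That analysis allows all variables to interact at once. Coupled oscillators, power grids and epidemic networks are instead built from terms with few variables each, and so are both test systems in [1]. For such a system one might bring each group of variables to the equilibrium in a separate experiment. The difficulty is that the terms are observed only through their sum, and the constraint limits which variables can be moved independently.

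Sums of low-dimensional functions are classical in statistics, where the data are usually assumed to fill a product domain [5]. Closest to our question are results on extrapolation. Dong and Ma [6] bound the $L^2$ extrapolation error of additive models for discrete or Gaussian features. Lachapelle et al. [7] and Brady et al. [8] prove noiseless identifiability on a product of projections, for disjoint groups that interact at most polynomially. To our knowledge, no minimax rates are known for a target outside the data region and on the boundary of overlapping projections. This boundary case is important, since the origin is never interior to a projection when states and inputs are nonnegative.

We make the following contributions.

- We give a deterministic data acquisition algorithm that reproduces infeasible experiments by signed combinations of feasible ones, together with a finite sample error bound. For convex $S$, the error that remains as $N\to\infty$ is of the order of the largest distance from the origin to a projection of $S$.
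- When this distance is zero, we prove the rate $N^{-1/(4+2L)}$, where $L$ depends on the homology of the interaction pattern. We give matching lower bounds against adaptive algorithms for large classes of patterns.
- For pairwise interactions and polytopes, we show that exactly three rates occur, and we give a geometric test that distinguishes them.

Section 2 fixes notation, and Section 3 states the problem and the algorithm. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the appendix.

## 2 Notation

We write $[d]=\{1,\dots,d\}$, $e_i$ for the $i$-th unit vector, and $z_\tau$ for the subvector indexed by $\tau\subseteq[d]$. We set $\partial_\tau=\prod_{l\in\tau}\partial/\partial z_l$. A prime denotes transposition. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the total variation of a signed measure. The relations $\lesssim$ and $\asymp$ hide positive constants independent of $N$.

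A *pattern* is a simplicial complex on $[d]$, that is, a nonempty family $\Delta$ of subsets, called faces, that is closed under taking subsets. A function is *$\Delta$-structured* if it equals $\sum_{\tau\in\Delta}g_\tau(z_\tau)$ for some functions $g_\tau$. The *link* of a face $a$ is
$$\operatorname{lk}a=\{\tau:\tau\cap a=\emptyset,\ \tau\cup a\in\Delta\}.$$
Reduced real homology is denoted by $\tilde H_j$, with $\tilde H_{-1}(\{\emptyset\})=\mathbb R$. A pattern is *Cohen–Macaulay* if each link has reduced homology only in its top dimension.

## 3 Problem Formulation and System Identification Algorithm

As in [1], the system is
$$x_{k+1}=f(z_k)+w_k,\qquad f(z)=\Theta z+r(z),\qquad \Theta=[A\ \ B],$$
where $z_k\in\mathbb R^d$, $d=n+p$, stacks the state $x_k\in\mathbb R^n$ and the input $u_k\in\mathbb R^p$. An experiment chooses $z_0\in S$ and observes $x_1$. The known region $S$ is compact and convex with nonempty interior. The noise vectors are independent and sub-Gaussian, meaning $\mathbb E e^{v'w}\le e^{\sigma_w^2v'v/2}$ for all $v$. We estimate $\Theta$ from at most $N$ experiments.

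The first assumption is that of [1]. The second describes the network.

**Assumption 1.** Each component of $r$ satisfies $|r_j(z)|\le\beta\|z\|_1^2$ whenever $\|z\|_1<c_0$.

**Assumption 2.** Each component of $f$ is $\Delta$-structured, for a known pattern $\Delta$ containing all singletons.

Three numbers enter the results:
$$\nu=\max_{\tau\in\Delta}|\tau|,\qquad \rho=\max_{\emptyset\ne\tau\in\Delta}\ \min_{z\in S}\|z_\tau\|_\infty,$$
$$L=\max\{j:\ \tilde H_{j-1}(\operatorname{lk}a)\ne0\text{ for some nonempty }a\in\Delta\}.$$
Thus $\rho=0$ means that the projection of $S$ onto every face contains the origin. The integer $L$ is the largest Leray number of a vertex link [9], and $0\le L\le\nu-1$.

The algorithm uses a center $m$, which need not belong to $S$.

**Assumption 3.** The parameters $m\in\mathbb R^d$ and $\gamma,R>0$ are such that each nonempty $\tau\in\Delta$ has a point $v^\tau$ with
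$$v^\tau_\tau=m_\tau,\qquad \|v^\tau-m\|_1\le R,\qquad v^\tau+[-\gamma,\gamma]^d\subseteq S.$$

**Definition 1.** An *$i$-stencil* is a finite family of nonzero weights $\alpha^i_y$, indexed by points $y$ with $y\pm\gamma e_i\in S$, such that
$$\sum_y\alpha^i_y\,g(y_\tau)=g(m_\tau)\quad\text{for every face }\tau\ni i\text{ and every function }g.\tag{1}$$

Terms of $f$ that do not involve $z_i$ cancel in a difference along $e_i$. Hence (1) gives
$$\sum_y\alpha^i_y\,[f(y+qe_i)-f(y-qe_i)]=f(m+qe_i)-f(m-qe_i).\tag{2}$$
For $q\le\gamma$, every point on the left is feasible. The points on the right are those that the algorithm of [1] would use.

**Algorithm 1** (Data acquisition and identification)

**Input:** $N$, a step $0<q\le\gamma$, and an $i$-stencil for each $i\in[d]$ with $\sum_y|\alpha^i_y|\le\Lambda$.

1. For each $i$ and each stencil point $y$, run $N_{i,y}=\lceil N|\alpha^i_y|/(4d\Lambda)\rceil$ experiments from each of $y\pm qe_i$. Let $\bar x^\pm_{i,y}$ be the average next states.
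2. Output the matrix $\hat\Theta$ whose $i$-th column is $\frac1{2q}\sum_y\alpha^i_y(\bar x^+_{i,y}-\bar x^-_{i,y})$.

**Remark 1.** For additive functions of two variables, signed sums along axis-parallel paths go back to Diliberto and Straus [10]. Sampling in proportion to the weights is Elfving's rule [11]. Our task is to show that stencils exist for every pattern and to find how fast $\Lambda$ must grow as $\gamma\to0$.

To discuss optimality, fix a cube $\mathcal C=[-M,M]^d\supseteq S$. Let $\mathcal F$ consist of the $C^2$ maps that satisfy Assumption 2, vanish at the origin, and have all first and second partial derivatives bounded by $\beta$ on $\mathcal C$. These maps satisfy Assumption 1 with $c_0=M$. For noise $\mathcal N(0,\sigma_w^2I_n)$ with $\sigma_w>0$, define
$$\mathcal R_N(S)=\inf\ \sup_{f\in\mathcal F}\mathbb E\|\hat\Theta-\Theta\|.$$
The infimum is over all estimators and all adaptive, randomized choices of $N$ one-step experiments in $S$.

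## 4 Theoretical Analysis

### 4.1 Intermediate results

The main tool recovers a structured function at the origin from its derivatives on a convex set that need not contain the origin. Homology bounds the number of derivatives required.

**Lemma 1.** Let $\Gamma$ be a pattern and $\ell\ge0$ an integer with $\tilde H_{j-1}(\operatorname{lk}_\Gamma a)=0$ for all $a\in\Gamma$ and $j>\ell$. For each $\tau\in\Gamma$, let $v^\tau$ satisfy $v^\tau_\tau=0$ and $\|v^\tau\|_1\le R$. Then there are signed measures $\mu_\tau$ such that every smooth $\Gamma$-structured $g$ satisfies
$$g(0)=\sum_{\tau\in\Gamma,\ |\tau|\le\ell}\int\partial_\tau g\,d\mu_\tau.\tag{3}$$
The measures are supported on simplices spanned by at most $\ell+1$ of the points $v^\tau$, and $\sum_{|\tau|=j}\|\mu_\tau\|\le\kappa R^j$. The constant $\kappa$ depends only on $\Gamma$. One may take $\kappa=1$ if no face has more than $\ell$ elements.

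Discretizing (3) produces stencils.

**Lemma 2.** Let Assumption 3 hold and let $\ell\in\{L,\nu-1\}$. For each $i$ there is an $i$-stencil with at most $|\Delta|\Lambda$ points and
$$\sum_y|\alpha^i_y|\le\Lambda:=\kappa\,(3+3R/\gamma)^\ell.$$
Here $\kappa$ depends only on $\Delta$, and $\kappa=1$ if $\ell=\nu-1$.

The next two lemmas provide the lower bounds.

**Lemma 3.** Let $a\in\Delta$ be nonempty and $0<t\le M$. Let $P$ be smooth and $(\operatorname{lk}a)$-structured, with $P(0)=1$ and with partial derivatives of order $j=0,1,2$ bounded by $Kt^{-j}$ on $\mathcal C$. Suppose that
$$t^2|P(z)|\le KN^{-1/2}\quad\text{for all }z\in S\text{ with }\|z_a\|_\infty<t.$$
Then $\mathcal R_N(S)\ge ct$, where $c>0$ depends only on $K,d,M,\beta,\sigma_w$.

**Lemma 4.** Let $\ell\ge1$, and let $\Gamma$ be a pattern on a set $W$ with faces of size at most $\ell$ and $\tilde H_{\ell-1}(\Gamma)\ne0$. Then there are a subspace $V\subseteq\mathbb R^W$ that projects onto $\mathbb R^\tau$ for each $\tau\in\Gamma$, and a nonzero $\Gamma$-structured homogeneous polynomial $Q$ of degree $\ell$ that is invariant under translation by $V$.

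Lemma 4 belongs to the theory of stresses on simplicial complexes [12]. For completeness we prove it using the expression in Lawrence's volume formula [13].

The last lemma concerns additive functions, which arise as partial derivatives of pairwise dynamics.

**Definition 2.** A polytope $F\subset\mathbb R^J$ is *offset* if its affine hull does not contain the origin. It is *pinched* if two supporting hyperplanes $\{y_j=0\}$ and $\{y_l=b\}$, with $b\ne0$, cut out the same proper face of $F$.

**Lemma 5.** Let $F\subset\mathbb R^J$ be a polytope that is not offset and on which each coordinate takes the value zero. Fix $y^\circ$ in its relative interior. There is a constant $C$ such that, for every continuous $G(y)=\sum_jG_j(y_j)$ and $0<t\le1/2$,
$$|G(ty^\circ)|\le C\log(1/t)\,\max_F|G|.$$
If $F$ is not pinched, the factor $\log(1/t)$ can be omitted.

### 4.2 Main Results

We begin with the finite sample bound.

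**Theorem 1.** Let Assumptions 1–3 hold, and run Algorithm 1 with the stencils of Lemma 2. Suppose that $\|m\|_1+q<c_0$ and $N\ge4d|\Delta|\Lambda$. Then at most $N$ experiments are used, and for any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|\hat\Theta-\Theta\|\le\underbrace{\frac{4\sigma_w\Lambda}{q}\sqrt{\frac dN\log\frac{9^{n+d}}\delta}}_{\text{noise}}+\underbrace{\sqrt{nd}\,\beta\,\frac{(\|m\|_1+q)^2}{q}}_{\text{nonlinearity}}.\tag{4}$$

*Proof.* The number of experiments is at most $N/2+2d|\Delta|\Lambda\le N$. By (2), the $i$-th column of $\mathbb E\hat\Theta-\Theta$ is $[r(m+qe_i)-r(m-qe_i)]/(2q)$. Assumption 1 bounds its entries, and the Frobenius norm gives the second term.

The columns of $E=\hat\Theta-\mathbb E\hat\Theta$ are independent and sub-Gaussian with parameter at most
$$\sum_y\frac{2\sigma_w^2(\alpha^i_y)^2}{4q^2N_{i,y}}\le\frac{2d\sigma_w^2\Lambda^2}{q^2N}.$$
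The same parameter therefore applies to $u'Ev$ for unit vectors $u,v$. The two unit spheres have $1/4$-nets of sizes at most $9^n$ and $9^d$, and $\|E\|\le2\max u'Ev$ over these nets. A union bound gives the first term. ∎

The next theorem determines when learning is possible and how slow it can be.

**Theorem 2.** Suppose $S$ contains a cube $z^\circ+[-s,s]^d$. The following hold for all sufficiently large $N$.

(a) With constants depending only on $n,\Delta,\beta,\sigma_w,M,s$,
$$\rho+N^{-1/4}\ \lesssim\ \mathcal R_N(S)\ \lesssim\ \rho+N^{-1/(4+2L)}.$$
In particular, $\mathcal R_N(S)\to0$ if and only if $\rho=0$.

(b) If the origin is interior to the projection of $S$ onto every nonempty face, then $\mathcal R_N(S)\asymp N^{-1/4}$.

(c) Suppose that $L\le2$, or $L=\nu-1$, or $\Delta$ is Cohen–Macaulay. These cases include every pattern with $\nu\le4$. Then some polytope $S$ has $\rho=0$ and
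$$\mathcal R_N(S)\asymp N^{-1/(4+2L)}.$$

*Proof.* (a) Lemma 3 with $P=1$ and $t=N^{-1/4}$ gives one lower bound. If $\rho>0$, take $P=1$, $t=\rho$, and a face $a$ attaining $\rho$. No point of $S$ has $\|z_a\|_\infty<\rho$, so Lemma 3 gives the other.

For the upper bound, let $q=\gamma=\max\{\rho,N^{-1/(4+2L)}\}$. If $\gamma$ exceeds a small constant, the estimate $\hat\Theta=0$ suffices. Otherwise set $t=2\gamma/s\le1$ and $m=tz^\circ$. For each face $\tau$, choose $z^\tau\in S$ with $\|z^\tau_\tau\|_\infty\le\rho$. Let $\tilde z^\tau$ be this point with its $\tau$-coordinates set to zero. Convexity gives
$$(1-t)z^\tau+m+[-2\gamma,2\gamma]^d\subseteq S.$$
Since $\rho\le\gamma$, the points $v^\tau=(1-t)\tilde z^\tau+m$ satisfy Assumption 3 with $R=dM$. Taking $\ell=L$ gives $\Lambda\lesssim\gamma^{-L}\le\sqrt N$, so Theorem 1 applies. Integrating its tail bound yields
$$\mathcal R_N(S)\lesssim\gamma+\gamma^{-1-L}N^{-1/2}\lesssim\gamma.$$

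(b) The interior of a projection of $S$ is the projection of its interior. Thus Assumption 3 holds with $m=0$ and a fixed $\gamma$. Take $q=N^{-1/4}$ in (4).

(c) The case $L=0$ follows from (a). For $L\ge1$, choose a nonempty face $a$ with $\tilde H_{L-1}(\operatorname{lk}a)\ne0$. We first find $W\subseteq[d]\setminus a$ such that $\Gamma=\{\tau\in\operatorname{lk}a:\tau\subseteq W\}$ satisfies Lemma 4 with $\ell=L$.

- If $L=\nu-1$ or $\Delta$ is Cohen–Macaulay, take the whole link.
- If $L=1$, take two vertices in different components of the link.
- If $L=2$, some cycle in the link is not a boundary. Splitting along chords gives a chordless cycle that is not a boundary. Take its vertices. Then $\Gamma$ is this cycle, since a filled triangle would be a boundary.

Let $V,Q$ be given by Lemma 4, and choose a small $\bar z\in\mathbb R^W$ with $Q(\bar z)\ne0$. Define the polytope
$$S=\Big\{z\in\mathcal C:\ \operatorname{dist}_\infty(\bar z+z_W,V)\le\sum_{l\in a}z_l\Big\}.$$
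For $l\in a$, the point $(M/2)e_l$ is interior to $S$. These points show that the projection onto any face $\tau\not\supseteq a$ contains the origin.

If $\tau\supseteq a$, then $\tau\cap W\in\Gamma$, so some small $v\in V$ agrees with $\bar z$ on $\tau\cap W$. The point with $z_W=v-\bar z$ and all other coordinates zero lies in $S$ and vanishes on $\tau$. Hence $\rho=0$.

Let $P(z)=Q(\bar z+z_W)/Q(\bar z)$. Invariance and homogeneity give $|P(z)|\lesssim t^L$ for $z\in S$ with $\|z_a\|_\infty<t$. Lemma 3 with $t=N^{-1/(4+2L)}$ now matches the upper bound in (a). ∎

For pairwise interactions we can treat each polytope individually. Let $J_i=\{j\ne i:\{i,j\}\in\Delta\}$, and let
$$F_i=\{z_{J_i}:z\in S,\ z_i=0\}.$$
This is the set of feasible values for the neighbors of variable $i$ when that variable is at equilibrium.

**Theorem 3.** Let $\nu\le2$, and let $S$ be a polytope with $\rho=0$. For large $N$, with constants that may depend on $S$,
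$$\mathcal R_N(S)\asymp\begin{cases}N^{-1/6}&\text{if some }F_i\text{ is offset},\\ N^{-1/4}\sqrt{\log N}&\text{if no }F_i\text{ is offset and some }F_i\text{ is pinched},\\ N^{-1/4}&\text{otherwise.}\end{cases}$$

*Proof. Lower bounds.* We use Lemma 3 with $a=\{i\}$. By Hoffman's bound (Lemma 6), $z_{J_i}$ is within $\mathcal O(t)$ of $F_i$ whenever $z\in S$ and $|z_i|<t$.

If $F_i$ is offset, take an affine function $P(z_{J_i})$ that vanishes on $F_i$ and has $P(0)=1$. Then $|P|\lesssim t$ at the points just described, so $t=N^{-1/6}$ is admissible.

If $F_i$ is pinched, take $j,l,b$ from Definition 2. On $F_i$, the functions $|y_j|$ and $|y_l-b|$ are affine and vanish at the same vertices. Each is therefore at most a constant multiple of the other. Set
$$P(z)=\frac{\log\big(t^2+(z_l-b)^2\big)-\log\big(t^2+z_j^2\big)}{\log(1+b^2/t^2)}.$$
This function is additive, has $P(0)=1$, and satisfies the derivative bounds of Lemma 3 for small $t$. Its numerator is $\mathcal O(1)$ on $S\cap\{|z_i|<t\}$. Thus $t=N^{-1/4}\sqrt{\log N}$ is admissible. The third lower bound is in Theorem 2(a).

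*Upper bounds.* Since $L\le1$, Theorem 2(a) covers the first case. In the other cases, fix $i$ and apply Lemma 5 to $F_i$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $F_i$ with
$$\int G\,d\mu=G(ty^\circ)\quad\text{for all continuous additive }G.$$
It satisfies $\|\mu\|\lesssim\log(1/t)$, and $\|\mu\|\lesssim1$ if $F_i$ is not pinched.

For $y\in F_i$, let $z(y)$ be the point of least Euclidean norm in $S$ with $z_i=0$ and $z_{J_i}=y$. Put $v=(1-t)z(y)+tz^\circ$ and $q=ts$, with $z^\circ,s$ as in Theorem 2. Then $v\pm qe_i\in S$. The quotient
$$G(y)=\frac{f(v+qe_i)-f(v-qe_i)}{2q}$$
depends only on $v_i=tz^\circ_i$ and $v_{J_i}=(1-t)y+tz^\circ_{J_i}$. These expressions extend $G$ to an additive function of all $y$. Its entries are bounded by $\beta$ on $F_i$, and $G(ty^\circ)=\Theta e_i+\mathcal O(t)$.

Draw $\lfloor N/(2d)\rfloor$ independent points from $|\mu|/\|\mu\|$. Measure $G$ at each with two experiments, multiply by $\|\mu\|$ and by the sign of $\mu$ there, and average. The average has mean $G(ty^\circ)$, so its expected error is $\mathcal O\big(t+\|\mu\|/(t\sqrt N)\big)$. Take $t=N^{-1/4}\sqrt{\log N}$ in the second case and $t=N^{-1/4}$ in the third. ∎

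**Remark 2.** We note three features of these results.

**Comparison with unstructured dynamics:** If $\Delta$ contains every subset, then $L=0$ and $\rho$ is the distance from $S$ to the origin. Theorem 2 then gives the orders found in [1]. For sparser patterns, $\rho$ can vanish although $S$ is far from the origin. Moreover, (4) uses the size of the nonlinearity only at the points $m\pm qe_i$. Its values at the points actually visited cancel exactly.

**Origin of the slower rates:** When the origin is on the boundary of a projection, reducing the bias forces $\gamma$ to shrink. Separating the terms of $f$ can then amplify the noise by $\gamma^{-L}$. Theorem 2(c) shows that adaptive experiments cannot in general avoid this.

**Role of convexity:** Let the maximal faces be $\{1,2\}$ and $\{1,3\}$. Let $S$ be a thin tube around a path from $(0,1,0)$ to $(0,0,1)$ that otherwise lies in $z_1>0$. This region is connected and has $\rho=0$. Take a smooth $\chi$ equal to $0$ near $0$ and to $1$ near $1$. Then $P=1-\chi(z_2)-\chi(z_3)$ vanishes on $S\cap\{|z_1|<t\}$ for a fixed small $t$. Lemma 3 does not use convexity, so consistent learning is impossible.

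## 5 Examples

The following examples are evaluated from the theorems and involve no simulation.

### 5.1 A region far from the equilibrium

Let $S=\{z\in[-1,1]^d:\sum_lz_l\ge d/2\}$, which imposes a minimum total load, and let $d\ge4\nu$. Its $\ell_1$ distance from the origin is $d/2$. Take $v^\tau$ equal to $0$ on $\tau$ and $7/8$ elsewhere. Assumption 3 holds with $m=0$, $\gamma=1/8$ and $R=d$. Theorem 1 then gives the rate $N^{-1/4}$ with $\Lambda=(3+24d)^{\nu-1}$. For fixed $\nu$, the number of experiments needed is polynomial in $d$.

### 5.2 Effect of the interaction pattern

Theorem 2 gives the following exact worst-case rates over convex regions with $\rho=0$.

| Groups of interacting variables | $L$ | Rate |
|---|---|---|
| Disjoint groups, as in both test systems of [1] | $0$ | $N^{-1/4}$ |
| Edges of a graph with a node of degree at least two | $1$ | $N^{-1/6}$ |
| All windows of $\nu$ consecutive variables, $2\le\nu<d$ | $1$ | $N^{-1/6}$ |
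| Triangles of a planar mesh with an interior node | $2$ | $N^{-1/8}$ |
| All sets of $\nu<d$ variables | $\nu-1$ | $N^{-1/(2\nu+2)}$ |

In the third row, the links are clique complexes of interval graphs, whose components are contractible. In the fourth, the link of an interior node is a cycle. Arbitrarily large groups along a chain therefore have a better worst-case rate than groups of three on a mesh.

### 5.3 Effect of the feasible region

Let $d=3$, with maximal faces $\{1,2\}$ and $\{1,3\}$. Each region below lies in $[0,1]^3$, excludes the origin, and has $\rho=0$.

- For $S=[0,1]\times\operatorname{conv}\{(1,0),(0,1),(1,1)\}$, no $F_i$ is offset or pinched. The rate is $N^{-1/4}$.
- Replace $(1,1)$ by $(2/3,2/3)$. The lines $z_2=0$ and $z_3=1$ now cut out the same vertex of $F_1$. The rate is $N^{-1/4}\sqrt{\log N}$.
- For the regular tetrahedron $S=\operatorname{conv}\{e_1,e_2,e_3,(1,1,1)\}$, the set $F_1$ lies in the line $z_2+z_3=1$. The rate is $N^{-1/6}$.

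## 6 Conclusion

For a networked system, the projections of a convex feasible region decide whether the linearization can be learned. The homology of the interaction pattern bounds how slowly the error decays, and pairwise interactions on polytopes admit exactly three rates. We have not determined whether $N^{-1/(4+2L)}$ is attained for every pattern. The remaining patterns have $3\le L\le\nu-2$ and are not Cohen–Macaulay. Efficient computation of the stencils, and learning with an unknown pattern, are also left open.

## 7 Appendix

### 7.1 Auxiliary Results

**Lemma 6** ([14]). If a polytope $S$ meets the hyperplane $\{z_i=0\}$, there is a constant $C$ such that every $z\in S$ is within distance $C|z_i|$ of their intersection.

**Lemma 7** ([15]). Let $G$ be continuous on a compact interval $I$. Suppose its $k$-th differences with step $h$ are bounded by $\eta$ whenever $x,x+kh\in I$. Then some polynomial of degree less than $k$ is within $C_k\eta$ of $G$ on $I$, where $C_k$ depends only on $k$.

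### 7.2 Proof of Lemma 1

We map a cubical complex into the convex hull of the $v^\tau$ and apply Stokes' theorem. The truncation in Step 2 is modeled on the passage from a cellular resolution of a monomial ideal to a minimal one [16].

*Step 1: the complex.* For $a\in\Gamma$ and $\tau\in\operatorname{lk}a$, let $[a,\tau]$ be the cell of points $\xi\in[0,1]^d$ with $\xi_l=1$ on $a$ and $\xi_l=0$ outside $a\cup\tau$. Call $a$ its label. With $\epsilon(l,\tau)=(-1)^{|\{j\in\tau:j<l\}|}$, its boundary is
$$\partial[a,\tau]=\sum_{l\in\tau}\epsilon(l,\tau)\big([a\cup l,\tau\setminus l]-[a,\tau\setminus l]\big).\tag{5}$$
Let $T_j(a)$ be the real span of the $j$-dimensional cells with label $a$. Let $T^a$ be the chain complex spanned by all cells whose labels contain $a$. The union of those cells is star-shaped about the indicator vector $\mathbf 1_a$. Thus $T^a$ is acyclic, meaning that it becomes exact when augmented by the sum of coefficients in degree zero.

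*Step 2: truncation.* Let $\partial_0$ be the label-preserving part of (5). Up to sign, $(T_\bullet(a),\partial_0)$ is the augmented chain complex of $\operatorname{lk}a$, shifted by one. By hypothesis it is exact in degrees above $\ell$.

Put $U_j(a)=T_j(a)$ for $j<\ell$ and $U_j(a)=0$ for $j>\ell$. Let $U_\ell(a)$ be a complement of $\partial_0T_{\ell+1}(a)$ in $T_\ell(a)$. Then $U^a=\bigoplus_{b\supseteq a}U_\bullet(b)$ is a subcomplex of $T^a$.

Filter $T^a/U^a$ by label size. The successive quotients are direct sums of the complexes $(T_\bullet(b)/U_\bullet(b),\partial_0)$, which are exact by construction. Hence $T^a/U^a$ is exact and $U^a$ is acyclic.

Define a chain map $\pi$ with $\pi(T^a)\subseteq U^a$ by induction on dimension. Send a vertex with label $a$ to a zero-chain in $U^a$ of total weight one. For a higher cell $D$ with label $a$, the chain $\pi(\partial D)$ is a cycle of the augmented complex $U^a$. Choose $\pi(D)\in U^a$ with this boundary. If no face has more than $\ell$ elements, take $\pi$ to be the identity.

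Set $C_\tau=\pi[\emptyset,\tau]$. Then $C_\emptyset$ has total weight one, $C_\tau=0$ for $|\tau|>\ell$, and
$$\partial C_\tau+\sum_{l\in\tau}\epsilon(l,\tau)C_{\tau\setminus l}\ \in\ \sum_{l\in\tau}T^{\{l\}}.\tag{6}$$

*Step 3: the identity.* Triangulate each cell according to the order of its free coordinates. Let $\Phi$ be the piecewise affine map with $\Phi(\mathbf 1_\tau)=v^\tau$. Its $l$-th component vanishes on every cell whose label contains $l$.

Consider the differential forms $\omega_\tau=\partial_\tau g\,\bigwedge_{l\in\tau}dz_l$. They vanish for $\tau\notin\Gamma$ and satisfy
$$d\omega_\tau=\sum_{l\notin\tau}\epsilon(l,\tau\cup l)\,\omega_{\tau\cup l}.$$
Let $\mathcal P$ be the homotopy operator of the Poincaré lemma for radial contraction to the origin. Thus $g=g(0)+\mathcal P\,dg$, and $\omega=d\mathcal P\omega+\mathcal P\,d\omega$ in positive degree.

For $l\in\tau$, the form $\omega_\tau$ restricts to zero on $\{z_l=0\}$. So does $\mathcal P\omega_\tau$, because the contraction preserves this hyperplane. Hence $\Phi^*\mathcal P\omega_\tau$ integrates to zero over the right side of (6). Write
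$$B(\tau,l)=\epsilon(l,\tau)\int_{C_{\tau\setminus l}}\Phi^*\mathcal P\omega_\tau.$$
Stokes' theorem gives
$$\int_{C_\tau}\Phi^*\omega_\tau=g(0)\mathbf 1\{\tau=\emptyset\}-\sum_{l\in\tau}B(\tau,l)+\sum_{l\notin\tau,\ \tau\cup l\in\Gamma}B(\tau\cup l,l).$$
On summing over $\tau\in\Gamma$, all the $B$ terms cancel. This is (3), where $\mu_\tau$ is the image under $\Phi$ of the signed measure $\Phi^*\bigwedge_{l\in\tau}dz_l$ on $C_\tau$.

*Step 4: the bounds.* The claim about supports follows from the triangulation. Each partial derivative of $\Phi$ is a difference of two points $v^\tau$, so its $j\times j$ Jacobian minors are at most $(2R)^j$ in absolute value. The coefficients of $C_\tau$ depend only on $\Gamma$. This gives the bound $\kappa R^j$.

Suppose $\pi$ is the identity. On the simplex $\xi_{l_1}\ge\dots\ge\xi_{l_j}$ of $[\emptyset,\tau]$, the Jacobian of $\Phi_\tau$ is triangular. Its determinant has absolute value $\prod_{k=1}^j|v^{\{l_1,\dots,l_{k-1}\}}_{l_k}|$. Summing successively over $l_j,\dots,l_1$ gives at most $R^j$, so $\kappa=1$ is valid. ∎

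### 7.3 Proof of Lemma 2

Translate so that $m=0$. Apply Lemma 1 to $\Gamma=\operatorname{lk}\{i\}$ with the points $v^{\tau\cup i}$, all of which lie in $\{z_i=0\}$. Its hypothesis holds because links in $\Gamma$ are links of nonempty faces of $\Delta$.

Choose a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\psi(x-k)=1$ and derivative bounded by $3/2$. Then $\psi(0)=1$. For $y\in\gamma\mathbb Z^d$ with $y_i=0$, set
$$\Psi_y(z)=\prod_{l\ne i}\psi\Big(\frac{z_l-y_l}\gamma\Big),\qquad \alpha^i_y=\sum_\tau\int\partial_\tau\Psi_y\,d\mu_\tau.$$
For a face $\tau\ni i$ of $\Delta$ and any $g$, the function $\sum_yg(y_\tau)\Psi_y$ is smooth, depends only on $z_{\tau\setminus i}$, and equals $g(0)$ at the origin. Applying (3) to it proves (1).

If $\alpha^i_y\ne0$, then $y$ is within $\ell_\infty$ distance $\gamma$ of a convex combination of the $v^{\tau\cup i}$. Both points have $i$-th coordinate zero, so Assumption 3 and convexity give $y\pm\gamma e_i\in S$.

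Since $\sum_y|\partial_\tau\Psi_y|\le(3/\gamma)^{|\tau|}$, we have
$$\sum_y|\alpha^i_y|\le\kappa\sum_{j\le\ell}(3R/\gamma)^j\le\kappa(1+3R/\gamma)^\ell.$$
The supporting simplices have dimension at most $\ell$ and diameter at most $2R$. Their number is bounded in terms of $\Delta$. Hence $\mathcal O((1+R/\gamma)^\ell)$ lattice points lie within $\gamma$ of them, and enlarging $\kappa$ gives the bound on the number of points.

When $\ell=\nu-1$, we keep $\kappa=1$ as follows. Each coordinate other than $i$ takes at most $3+2R/\gamma$ values on the support. Thus (1) consists of at most $|\Delta|\Lambda$ linear equations. Minimize $\sum_y|\alpha^i_y|$ on this support subject to those equations. A basic optimal solution has at most $|\Delta|\Lambda$ nonzero weights. ∎

### 7.4 Proof of Lemma 3

We use Le Cam's two-point method. Fix $i\in a$, take $\psi$ as above, and define
$$\phi(z)=\varepsilon\,t\,z_iP(z)\prod_{l\in a}\psi(z_l/t).$$
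This function is $\Delta$-structured, with $\phi(0)=0$ and $\nabla\phi(0)=\varepsilon te_i$. On $\mathcal C$, its first derivatives are $\mathcal O(\varepsilon t)$ and its second derivatives are $\mathcal O(\varepsilon)$. On $S$, it satisfies $|\phi|\le\varepsilon KN^{-1/2}$.

Choose a constant $\varepsilon$ small enough that the maps $f_\pm=(\pm\phi,0,\dots,0)'$ belong to $\mathcal F$ and $\varepsilon K\le\sigma_w/2$. For any adaptive algorithm, the chain rule bounds the Kullback–Leibler divergence between the two laws of the data by $2N\max_S\phi^2/\sigma_w^2\le1/2$. By Pinsker's inequality, the laws have common mass at least $1/2$. The two linearizations are $2\varepsilon t$ apart, so the two expected errors sum to at least $\varepsilon t$. ∎

### 7.5 Proof of Lemma 4

Let $\zeta$ be a nonzero $(\ell-1)$-cycle of the augmented chain complex of $\Gamma$. Choose vectors $\theta_l\in\mathbb R^\ell$, $l\in W$, any $\ell$ of which are independent. Then $V=\{(\theta_l'y)_{l\in W}:y\in\mathbb R^\ell\}$ projects onto every face.

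For a face $\tau$ of size $\ell$, write $D_\tau=\det(\theta_l)_{l\in\tau}$ and expand $\xi\in\mathbb R^\ell$ as $\sum_{l\in\tau}c_{\tau,l}(\xi)\theta_l$. Define
$$Q_j(z,\xi)=\sum_{|\tau|=\ell}\frac{\zeta_\tau}{D_\tau}\,\frac{\big(\sum_{l\in\tau}c_{\tau,l}(\xi)z_l\big)^j}{\prod_{l\in\tau}c_{\tau,l}(\xi)}.$$
The ratio $\zeta_\tau/D_\tau$ does not depend on the ordering of $\tau$.

As a function of $\xi$, $Q_j$ has at most simple poles, along the hyperplanes $\det(\theta_b,\xi)=0$ for faces $b$ of size $\ell-1$. For $\tau=(b,l)$, Cramer's rule gives $D_\tau c_{\tau,l}=\det(\theta_b,\xi)$. On this hyperplane $c_{\tau,l}=0$, and the remaining coefficients do not depend on $l$. The residue is therefore a multiple of $\sum_l\zeta_{(b,l)}$, which vanishes because $\zeta$ is a cycle.

Thus $Q_j$ is a polynomial in $\xi$. It is homogeneous of degree $j-\ell$ in $\xi$, so it vanishes for $j<\ell$.

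Fix $\xi$ off these hyperplanes and put $Q=Q_\ell(\cdot,\xi)$. Translating $z$ by $(\theta_l'y)_l$ adds $\xi'y$ to each inner sum. The binomial theorem then shows that $Q$ is unchanged. Finally, the coefficient of $\prod_{l\in\tau}z_l$ in $Q$ is $\ell!\,\zeta_\tau/D_\tau$, so $Q\ne0$. ∎

### 7.6 Proof of Lemma 5

Let $\eta=\max_F|G|$, and let $Y$ be the affine hull of $F$, which is a linear subspace. The case $Y=\{0\}$ is trivial. On $Y$, absorb the terms whose coordinates vanish identically, and merge the terms whose coordinates are proportional. This leaves $k$ nonzero, pairwise nonproportional coordinates. Let $I_j$ be the range of $y_j$ on $F$, an interval containing zero. All constants below depend only on $F$ and $y^\circ$.

*Step 1: separating the terms.* We use the differencing argument for ridge functions [17]. Fix $j$. For each of the $k$ indices $l$, choose $v^l\in Y$ with $v^l_j=1$, and with $v^l_l=0$ if $l\ne j$. Taking successive differences of $G$ along the vectors $hv^l$ removes every term except $G_j$. It leaves the $k$-th difference of $G_j$ with step $h$.

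For $x\in I_j$, convexity shows that $F$ contains a ball in $Y$ of radius $c\operatorname{dist}(x,\partial I_j)$ centered at a point with $y_j=x$. The $k$-th difference at $x$ is therefore at most $2^k\eta$ whenever $|h|$ is a small enough multiple of this distance.

*Step 2: the logarithmic bound.* Temporarily rescale $I_j$ to $[0,1]$, and choose $\theta<1$ close to one. Lemma 7 gives polynomials $p_u$, $u\ge0$, of degree less than $k$ and within $\mathcal O(\eta)$ of $G_j$ on $[\theta^{u+1}/2,\theta^{u-1}/2]$.

The difference $p_{u+1}-p_u$ is $\mathcal O(\eta)$ on $[\theta^{u+1}/2,\theta^u/2]$. By scaling and equivalence of norms on polynomials, it is $\mathcal O(\eta)$ on $[0,\theta^u/2]$. Telescoping gives $|G_j-p_0|\lesssim(u+1)\eta$ on the $u$-th interval. The same argument applies at the right endpoint, and the two central polynomials differ by $\mathcal O(\eta)$ on $[0,1]$. Hence $G_j=P_j+\tilde G_j$, where $P_j$ is a polynomial of degree less than $k$ and
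$$|\tilde G_j(x)|\lesssim\eta\log\frac{|I_j|}{\operatorname{dist}(x,\partial I_j)}\quad\text{in the interior of }I_j.\tag{7}$$

The polynomial $\sum_jP_j(y_j)=G-\sum_j\tilde G_j$ is $\mathcal O(\eta)$ on a fixed ball in $Y$ around $y^\circ$. It is therefore $\mathcal O(\eta)$ on $\operatorname{conv}(F\cup\{0\})$. Since $0\in I_j$ and $y_j^\circ$ is interior to $I_j$, we have $\operatorname{dist}(ty^\circ_j,\partial I_j)\gtrsim t$. Now (7) proves the first claim.

*Step 3: removing the logarithm.* Each endpoint $b$ of $I_j$ determines a proper face $E(j,b)=F\cap\{y_j=b\}$. For a nonempty proper face $E$ of $F$, put
$$\phi_E=\sum_{(j,b):\,E(j,b)=E}\tilde G_j\big((1-t)b+ty^\circ_j\big).$$
Fix $y^E$ in the relative interior of $E$, and evaluate $G$ at $(1-t)y^E+ty^\circ\in F$. The coordinate $y^E_j$ equals an endpoint $b$ exactly when $E\subseteq E(j,b)$. By (7), all other coordinates contribute $\mathcal O(\eta)$. Thus
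$$\sum_{E_1\supseteq E}\phi_{E_1}=\mathcal O(\eta),$$
where the sum runs over proper faces. Downward induction on dimension gives $\phi_E=\mathcal O(\eta)$ for every $E$, uniformly in $t$.

Up to $\mathcal O(\eta)$, the value $G(ty^\circ)$ is the sum of $\tilde G_j(ty_j^\circ)$ over those $j$ for which zero is an endpoint of $I_j$. If $F$ is not pinched, no face $E(j,0)$ equals a face $E(l,b)$ with $b\ne0$. This sum is then a sum of some of the $\phi_E$, and so it is $\mathcal O(\eta)$. ∎
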